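# On the extension of weakly co-coercive mappings in variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mapping is weakly co-coercive if it satisfies the co-coercivity inequality with a positive continuous function $g(x,y)$ in place of a constant. For the basic projection algorithm this property is assumed on the feasible set $C$, and for the relaxed algorithm on a larger open set. We determine when the first assumption yields the second, for closed convex $C\subseteq R^n$. A weakly co-coercive mapping $f$ on $C$ has a weakly co-coercive extension to some neighbourhood of $C$ if and only if one can take $g(x,y)=c(y)/(1+\|x\|+\|f(x)\|)$ with $c$ positive and continuous. It has one to a prescribed open set containing $C$ if and only if, in addition, it has a monotone extension to that set. We also characterize the sets $C$ from which every such mapping extends, and apply the results to the assumptions of the relaxed projection algorithm.

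*Keywords:* Variational inequality; Weakly co-coercive; Kirszbraun theorem; Monotone extension; Resolvent average

## 1. Introduction

Let $C$ be a nonempty closed convex subset of $R^n$ and let $f:C\to R^n$. The variational inequality (VI) asks for a point $x\in C$ with

$$\langle f(x),y-x\rangle\ge 0\quad\text{for all }y\in C. \tag{1.1}$$

We refer to [1] for the general theory. Only the values of $f$ on $C$ enter (1.1), and Auslender's projection algorithm [2], started in $C$, uses no others. Fukushima's relaxed algorithm [3] projects onto halfspaces containing $C$. Its iterates may leave $C$, so $f$ must be defined and well behaved outside the feasible set.

Yang [4] studied both algorithms for the following class. A mapping $F:D\to R^n$ is *weakly co-coercive* if there is a positive continuous function $g$ on $D\times D$ such that

$$\langle F(x)-F(y),x-y\rangle\ge g(x,y)\|F(x)-F(y)\|^2,\quad x,y\in D. \tag{1.2}$$

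If $g$ is a constant $\eta>0$, then $F$ is *$\eta$-co-coercive*. In [4], (1.2) is assumed on $C$ for the basic algorithm, and on $C_\delta=\{x\mid \operatorname{dist}[x,C]<\delta\}$ for the relaxed one. This raises a question. Does a weakly co-coercive mapping on $C$ have a weakly co-coercive extension to $C_\delta$, or even to $R^n$?

For constant $g$ the answer is yes, by the theorems of Kirszbraun [5] and Minty [6]; constructive versions are given in [7,8]. This also settles the case of bounded $C$. If $C$ is unbounded, these theorems apply only to bounded pieces of $f$, and an extension of one piece need not be monotonically related to the rest.

The closest results that we know of concern convex functions. Schulz and Schwartz [9] studied finite convex extensions. Azagra and Mudarra [10] characterized the 1-jets that have a convex $C^1$ extension, and identified "corners at infinity" as an obstruction. Azagra [11] solved the corresponding problem for convex functions with locally Lipschitz gradient. Such gradients are weakly co-coercive. The results of [10,11] allow arbitrary subsets of $R^n$, but they need a potential, which the mapping of a VI generally lacks.

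We answer the question for all weakly co-coercive mappings on closed convex sets. There are exactly two obstructions: a monotone extension may fail to exist, and $g$ may decay too fast at infinity. The admissible decay is $1/(1+\|x\|+\|f(x)\|)$, locally uniformly in $y$. The answer differs from the gradient theory even for cyclically monotone $f$, which may extend weakly co-coercively without extending as a gradient.

The main step is a local construction. We correct a Kirszbraun extension near a point of $C$ so that it becomes monotonically related to the whole graph of $f$. The local extensions are then combined by averaging resolvents. That step localizes the result of Bartz, Bauschke, Moffat and Wang [13] that a resolvent average inherits co-coercivity from a single member. Countable averages of Lipschitz extensions are used in a similar way in [14].

Section 2 proves the extension theorem and gives an example at the critical decay. Section 3 finds the sets $C$ from which every weakly co-coercive mapping extends. Section 4 compares the assumptions of the two projection algorithms.

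## 2. A basic extension theorem

Throughout this section $f$ is weakly co-coercive on $C$. The norm is Euclidean, $B(x,r)$ is the closed ball, and $P_C$ is the projection onto $C$. For $x\in C$ and $z,w\in R^n$ put

$$\nu(x)=1+\|x\|+\|f(x)\|,\qquad m_x(z,w)=\langle w-f(x),z-x\rangle .$$

We consider two conditions, where $\Omega\subseteq R^n$ is open.

**(G)** For every compact $K\subseteq C$ there is $c>0$ such that

$$\langle f(x)-f(y),x-y\rangle\ge \frac{c}{\nu(x)}\|f(x)-f(y)\|^2,\quad x\in C,\ y\in K.$$

**(M$_\Omega$)** For every $z\in\Omega$ there is $w\in R^n$ such that $\inf_{x\in C}m_x(z,w)>-\infty$.

**Remark.** Condition (G) says that (1.2) holds with $g(x,y)=c(y)/\nu(x)$ for a positive continuous function $c$. Condition (M$_\Omega$) is tested one point at a time. It says that $\Omega$ lies in the projection of the domain of the Fitzpatrick function [15] of $f$.

**Lemma 2.1.** *Let $F:D\to R^n$.*

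(a) *If $F$ is $\eta$-co-coercive, then it is Lipschitz and has an $\eta$-co-coercive extension to $R^n$. A sum of two co-coercive mappings is co-coercive.*

(b) *If $D$ is convex and is covered by relatively open sets on each of which $F$ is $\eta$-co-coercive, then $F$ is $\eta$-co-coercive on $D$.*

(c) *If $D$ is closed or open, then $F$ is weakly co-coercive if and only if it is co-coercive on every compact subset of $D$.*

**Proof.** The mapping $F$ is $\eta$-co-coercive exactly when $I-2\eta F$ is nonexpansive. Kirszbraun's theorem says that a nonexpansive mapping from a subset of $R^n$ into $R^n$ has a nonexpansive extension to $R^n$. This gives the extension in (a), and the rest of (a) is elementary. Part (b) follows by subdividing segments.

Necessity in (c) is clear. For sufficiency take a continuous $e:D\to[0,\infty)$ with compact sublevel sets, and co-coercivity constants $\eta_j$ for the sets $\{e\le j\}$. Choose a positive continuous $\gamma$ with $\gamma\le\eta_j$ on $[j-1,j]$, and put $g(x,y)=\gamma(\max\{e(x),e(y)\})$. □

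The next lemma collects standard facts; see [16, Chapter 12] and [1, Theorem 2.3.3].

**Lemma 2.2.** (a) *Every monotone subset of $R^n\times R^n$ lies in the graph of a maximal monotone operator. If $A$ is maximal monotone, then $I+\lambda A$ is onto for all $\lambda>0$, and the resolvent $(I+A)^{-1}$ is $1$-co-coercive on $R^n$. Conversely, if $J:R^n\to R^n$ is $1$-co-coercive, then $\{(J(s),s-J(s))\mid s\in R^n\}$ is the graph of a maximal monotone operator.*

(b) *If $A$ is maximal monotone, then $\overline{\operatorname{dom}A}$ is convex. Its interior lies in $\operatorname{dom}A$, and $A$ is bounded on compact subsets of this interior.*

(c) *A VI with a continuous strongly monotone mapping on a nonempty closed convex set has a solution.*

**Lemma 2.3.** *Assume (M$_\Omega$). Let $\Gamma$ be a monotone set that is the union of the graph of $f$ and a bounded set. Then $\Gamma$ has a maximal monotone extension whose domain contains $\Omega$.*

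**Proof.** We use an argument of Brøndsted–Rockafellar type. Let $z\in\Omega$. There are $w$ and $b>0$ such that $\langle w-v,z-x\rangle\ge-b$ for all $(x,v)\in\Gamma$. Given $\lambda>0$, Lemma 2.2(a) provides a pair $(z',w')$, monotonically related to $\Gamma$, with $z'+\lambda w'=z+\lambda w$. For $t\in[0,1]$ put $(z_t,w_t)=(1-t)(z,w)+t(z',w')$. For $(x,v)\in\Gamma$,

$$\begin{aligned}\langle w_t-v,z_t-x\rangle&=(1-t)\langle w-v,z-x\rangle+t\langle w'-v,z'-x\rangle+\frac{t(1-t)}{\lambda}\|z'-z\|^2\\&\ge(1-t)\left(\frac t\lambda\|z'-z\|^2-b\right).\end{aligned}$$

Take $t=1$ if $\|z'-z\|^2\le\lambda b$, and $t=\lambda b/\|z'-z\|^2$ otherwise. Then $\Gamma\cup\{(z_t,w_t)\}$ is monotone and $\|z_t-z\|^2\le\lambda b$.

Thus we can adjoin a pair whose first component is arbitrarily close to $z$, and the enlarged set satisfies the same hypothesis. Repeating this countably many times gives a monotone set whose domain has $\Omega$ in its closure. Lemma 2.2(a),(b) finishes the proof. □

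The following estimate is the source of condition (G).

**Lemma 2.4.** *Let $\tilde x=y+\tau(x-y)$ with $0<\tau<1$. Let $F$ be monotone on a set containing $x$, $y$ and $B(\tilde x,r)$, and $L$-Lipschitz on this ball. Suppose that $\langle F(\tilde x)-F(y),\tilde x-y\rangle\ge\eta\|F(\tilde x)-F(y)\|^2$, where $\eta,r>0$. Then, with $\Delta=F(x)-F(y)$,*

$$\langle\Delta,x-y\rangle\ge\frac{\|\Delta\|^2}{4W},\qquad W=\frac2\tau\left(L+\frac1{4\eta}\right)+\frac{\|\Delta\|}{r}. \tag{2.1}$$

**Proof.** Put $m=\langle\Delta,x-y\rangle$ and $a=F(\tilde x)-F(y)$. Monotonicity at $x,\tilde x$ gives $\eta\|a\|^2\le\tau\langle a,x-y\rangle\le\tau m$.

Let $\|e\|\le r$ and $b=F(\tilde x+e)-F(y)$, so that $\|b\|\le\|a\|+L\|e\|$. Comparing $\tilde x+e$ with $y$ and with $x$, we have

$$\langle b,\tau(x-y)+e\rangle\ge0,\qquad\langle\Delta-b,(1-\tau)(x-y)-e\rangle\ge0 .$$

Multiply the first inequality by $(1-\tau)/\tau$ and add the second. This gives

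$$\langle\Delta,e\rangle\le m+\frac{\langle b,e\rangle}{\tau}\le m+\frac{\eta\|a\|^2}{\tau}+\frac1\tau\left(L+\frac1{4\eta}\right)\|e\|^2\le2m+\frac W2\|e\|^2 .$$

The choice $e=\Delta/W$ is admissible and yields (2.1). □

**Lemma 2.5.** *Let $Q$ be nonempty, closed and convex, and let $\ell$ be an affine function with gradient $a$. On $\{\ell>0\}$ define*

$$v(z)=\frac{z-P_Q(z)}{\ell(z)},\qquad\Pi(z)=v(z)-\frac12\|v(z)\|^2a .$$

*Then $\Pi$ is co-coercive on compact subsets of $\{\ell>0\}$, and*

$$\langle\Pi(z),z-x\rangle\ge\frac12\|v(z)\|^2\bigl(\ell(z)+\ell(x)\bigr),\quad x\in Q. \tag{2.2}$$

**Proof.** We have $z=P_Q(z)+\ell(z)v(z)$, and $v(z)$ is an outer normal to $Q$ at $P_Q(z)$. Hence $\langle v(z),z-x\rangle\ge\ell(z)\|v(z)\|^2$ for $x\in Q$, which gives (2.2). Write $v,\ell$ and $v',\ell'$ for the values at $z$ and $z'$. In the same way,

$$\begin{aligned}\langle\Pi(z)-\Pi(z'),z-z'\rangle&\ge\langle v-v',\ell v-\ell'v'\rangle-\frac12(\|v\|^2-\|v'\|^2)(\ell-\ell')\\&=\frac{\ell+\ell'}2\|v-v'\|^2 .\end{aligned}$$

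On a compact set, $\|\Pi(z)-\Pi(z')\|$ is at most a constant times $\|v-v'\|$. □

**Lemma 2.6.** (a) *Let $x^k,y^k\in C$ satisfy $y^k\to y$, $\|x^k\|\to\infty$, $x^k/\|x^k\|\to d$ and $\langle f(x^k)-f(y^k),x^k-y^k\rangle=o(\|x^k\|)$. Then $y+td\in C$ and $f(y+td)=f(y)$ for all $t\ge0$.*

(b) *Assume that (G) holds and that $f$ is not constant on any line in $C$. For each $\bar y\in C$ there are an affine function $\ell$ and $\kappa>0$ such that*

$$\max\{\ell(x),\,m_x(\bar y,f(\bar y))\}\ge\kappa\,\nu(x),\quad x\in C. \tag{2.3}$$

*In particular $\ell(\bar y)>0$.*

**Proof.** (a) Put $d^k=(x^k-y^k)/\|x^k-y^k\|$, so that $d^k\to d$. For fixed $t>0$ and large $k$ we have $y^k+td^k\in C$ and

$$0\le\langle f(y^k+td^k)-f(y^k),d^k\rangle\le\langle f(x^k)-f(y^k),d^k\rangle\to0 .$$

Since $f$ is continuous, $\langle f(y+td)-f(y),d\rangle=0$. Now apply (1.2).

(b) The set $Z=\{x\in C\mid f(x)=f(\bar y)\}$ is closed. It is also convex. Indeed, if $x''$ lies between $x,x'\in Z$, then monotonicity gives $\langle f(x'')-f(x),x'-x\rangle=0$, and (1.2) gives $x''\in Z$. Since $Z$ contains no line, its recession cone is pointed. Hence there is an affine $\ell$, with gradient $a$, such that $\ell(x)\ge1+\|x\|$ on $Z$.

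If no $\kappa$ works, there are $x^k\in C$ for which both terms on the left of (2.3) are less than $\nu(x^k)/k$. By (G),

$$\|f(x^k)-f(\bar y)\|=o(\nu(x^k)).$$

If $\{x^k\}$ has an accumulation point $x$, then $x\in Z$ and $\ell(x)\le0$, which is impossible. So $\|x^k\|\to\infty$ and $\nu(x^k)/\|x^k\|\to1$. Along a subsequence $x^k/\|x^k\|\to d$, and $\langle a,d\rangle\le0$. By (a), the half-line from $\bar y$ in direction $d$ lies in $Z$, so $\langle a,d\rangle\ge1$. This is a contradiction. □

We call a co-coercive mapping $H$ on an open ball a *patch* if

$$m_x(z,H(z))\ge0\quad\text{for all }x\in C\text{ and all }z\text{ in the ball}.$$

The graph of a patch is bounded, and its union with the graph of $f$ is monotone. Any monotone operator $A$ extending this union equals $H$ on the ball. Indeed, $w\in A(z)$ implies $\langle H(z+te)-w,e\rangle\ge0$ for every $e$ and small $t>0$, and hence $w=H(z)$.

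We shall also use the expansion

$$m_x(z,w)=\langle z,w\rangle-\langle z,f(x)\rangle-\langle w,x\rangle+\langle x,f(x)\rangle. \tag{2.4}$$

It shows that the functions $m_x/\nu(x)$, $x\in C$, are equicontinuous at every point $(z,w)$.

**Lemma 2.7.** *Under the assumptions of Lemma 2.6(b), every $\bar y\in C$ is the centre of a patch $H$ with $H(\bar y)=f(\bar y)$.*

**Proof.** Let $K=C\cap B(\bar y,2)$ and let $c$ be its constant in (G). By Lemma 2.1 there is an $\eta$-co-coercive mapping $H_0$ on $R^n$ that equals $f$ on $K$. We first show that, for some $M>0$,

$$m_x(z,H_0(z))\ge-M\operatorname{dist}[z,C]^2\,\nu(x),\quad x\in C,\ z\in B(\bar y,1). \tag{2.5}$$

Put $y=P_C(z)\in B(\bar y,1)$, $\varepsilon=\|z-y\|$ and $\rho=\|x-y\|$. If $\rho\le1$, then $x\in K$ and the left side of (2.5) is nonnegative.

If $\rho>1$, put $\tilde x=y+(x-y)/\rho\in K$, $p=f(x)-f(\tilde x)$ and $q=f(\tilde x)-H_0(z)$. Note that

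$$x-z=\frac{\rho}{\rho-1}(x-\tilde x)+(y-z)=\rho(\tilde x-z)+(\rho-1)(z-y).$$

Use (G) with the first expression and the co-coercivity of $H_0$ with the second. We obtain

$$\langle p,x-z\rangle\ge\frac{c\|p\|^2}{\nu(x)}-\varepsilon\|p\|\ge-\frac{\varepsilon^2\nu(x)}{4c},$$

$$\langle q,x-z\rangle\ge\rho\bigl(\eta\|q\|^2-\varepsilon\|q\|\bigr)\ge-\frac{\varepsilon^2\rho}{4\eta}.$$

The two left sides add up to $m_x(z,H_0(z))$, and $\rho\le(1+\|\bar y\|)\nu(x)$. This proves (2.5).

Take $\ell,\kappa$ from (2.3), and take $\Pi$ from Lemma 2.5 with $Q=C$. Choose $r\in(0,1]$ such that $\ell(\bar y)/2\le\ell\le2\ell(\bar y)$ on $B(\bar y,r)$. On this ball define

$$H=H_0+\frac{8M\ell(\bar y)^2}{\kappa}\,\Pi .$$

Then $H$ is co-coercive and $H(\bar y)=f(\bar y)$. By (2.3), each $x\in C$ falls under one of two cases.

*Case 1.* $\ell(x)\ge\kappa\nu(x)$. By (2.2),

$$\langle\Pi(z),z-x\rangle\ge\frac{\kappa\operatorname{dist}[z,C]^2\,\nu(x)}{8\ell(\bar y)^2}.$$

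Together with (2.5), this gives $m_x(z,H(z))\ge0$ on $B(\bar y,r)$.

*Case 2.* $m_x(\bar y,f(\bar y))\ge\kappa\nu(x)$. By equicontinuity and the continuity of $H$, we have $m_x(z,H(z))\ge0$ on a ball about $\bar y$ that does not depend on $x$.

The restriction of $H$ to a sufficiently small open ball is therefore a patch. □

**Lemma 2.8.** *Under the assumptions of Lemma 2.6(b), for every $s\in R^n$ there is a patch $H$ with $z+H(z)=s$ at some point $z$ of its ball.*

**Proof.** By Lemma 2.2(c) there is $y\in C$ such that $\langle y+f(y)-s,x-y\rangle\ge0$ for all $x\in C$. Take the patch of Lemma 2.7 at $y$. If $s=y+f(y)$, we are done.

Suppose that $s\ne y+f(y)$, and let $A$ be a maximal monotone extension of $f$ and this patch. Put $\mu_x(z)=m_x(z,s-z)$. Each $\mu_x$ is the sum of $-\|z\|^2$ and an affine function. The choice of $y$ and monotonicity give $\mu_x(y)\ge0$. The point $z^1=(I+A)^{-1}(s)$ also satisfies $\mu_x(z^1)\ge0$, and $z^1\ne y$ because $A(y)=\{f(y)\}$. Hence $\bar z=(y+z^1)/2$ satisfies

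$$\mu_x(\bar z)\ge\tfrac14\|z^1-y\|^2>0,\quad x\in C. \tag{2.6}$$

Next take $\ell$ from (2.3) with $\bar y=y$, and let $a$ be its gradient. The function $|\ell|/\nu$ is bounded on $C$, and $m_x(y,f(y))\ge0$. So for a small $t>0$ there is $\kappa_1>0$ with $m_x(y,f(y))+t\ell(x)\ge2\kappa_1\nu(x)$ on $C$. Equivalently,

$$m_x(y,f(y)-ta)\ge2\kappa_1\nu(x)-t\ell(y).$$

Choose $(z^2,w^2)$ in the graph of $A$ with $z^2+w^2=2s-(y+f(y)-ta)$. The midpoint of $(z^2,w^2)$ and $(y,f(y)-ta)$ has the form $(\hat z,s-\hat z)$. We have $m_x(z^2,w^2)\ge0$, and the nonaffine term in (2.4) does not depend on $x$. Therefore, for some constant $b$,

$$\mu_x(\hat z)\ge\kappa_1\nu(x)-b,\quad x\in C. \tag{2.7}$$

Put $z=(1-\lambda)\bar z+\lambda\hat z$. For small $\lambda>0$, concavity together with (2.6) and (2.7) gives $\mu_x(z)\ge\lambda\kappa_1\nu(x)$ for all $x\in C$. By equicontinuity, the constant mapping with value $s-z$ is a patch on a small ball about $z$. □

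**Theorem 2.1.** *Let $f$ be weakly co-coercive on a nonempty closed convex set $C\subseteq R^n$. The following are equivalent:*

(i) *$f$ has a weakly co-coercive extension to an open convex set containing $C$;*

(ii) *$f$ has a monotone, locally Lipschitz extension to an open set containing $C$;*

(iii) *(G) holds.*

*Moreover, let $\Omega\supseteq C$ be open. Then $f$ has a monotone extension to $\Omega$ if and only if (M$_\Omega$) holds. It has a weakly co-coercive extension to $\Omega$ if and only if both (G) and (M$_\Omega$) hold.*

**Proof.** By Lemma 2.1, (i) implies (ii). Let $F$ be as in (ii) and let $K\subseteq C$ be compact. Choose $r>0$ such that $K'=K+B(0,2r)$ lies in the domain of $F$. Then $F$ is Lipschitz on $K'$, and $f$ is co-coercive on $C\cap K'$. The latter gives the inequality in (G) when $\|x-y\|\le2r$. For the other pairs apply Lemma 2.4 with $\tau=r/\|x-y\|$. The number $W$ in (2.1) is at most a constant times $\nu(x)$, uniformly in $y\in K$. Thus (G) holds.

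A monotone extension $F$ to $\Omega$ gives (M$_\Omega$) with $w=F(z)$. The converse follows by taking a selection of the operator in Lemma 2.3. All remaining assertions follow from the next claim, in which $\Omega$ may be any open set, including the empty set.

*Claim. If (G) and (M$_\Omega$) hold, then $f$ has a weakly co-coercive extension to an open convex set containing $C\cup\Omega$.*

We argue by induction on $n$, the case $n=0$ being trivial.

*Case 1. $f$ is constant on a line in $C$ with unit direction $d$.* Subtracting a constant from $f$ affects neither condition, so let $f=0$ on this line. Since $C$ is closed and convex, $C+Rd=C$. Monotonicity against the points of the line gives $\langle f(x),d\rangle=0$ on $C$. Then (1.2) gives $f(x+td)=f(x)$ for all $t$.

Let $P$ be the orthogonal projection onto $d^\perp$. The restriction of $f$ to $PC=C\cap d^\perp$ takes values in $d^\perp$ and satisfies (G). It satisfies (M$_{P\Omega}$) too, because

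$$m_x(Pz,Pw)=m_x(z,w)-\langle z,d\rangle\langle w,d\rangle,\quad x\in PC.$$

By induction it has an extension $F'$ as in the claim, and $F'\circ P$ is the required extension of $f$.

*Case 2. $f$ is not constant on any line in $C$.* For each $s\in R^n$ take the patch of Lemma 2.8. By Lemma 2.3, this patch and $f$ have a common maximal monotone extension whose domain contains $\Omega$. Its resolvent maps an open neighbourhood of $s$ into the ball of the patch. Countably many of these neighbourhoods, $U_1,U_2,\dots$, cover $R^n$.

Denote the corresponding resolvents by $J_j$ and put $T_j=I-J_j$. For a pair $s,s'$ write $\Delta J_j=J_j(s)-J_j(s')$, and similarly for other mappings. We have:

- $J_j(x+f(x))=x$ for $x\in C$, and the range of $J_j$ contains $\Omega$;
- $\langle\Delta T_j,\Delta J_j\rangle\ge0$ for all $s,s'$;
- $\langle\Delta T_j,\Delta J_j\rangle\ge\eta_j\|\Delta T_j\|^2$ for $s,s'\in U_j$, with some $\eta_j>0$.

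Let $\{z^i\}$ be dense in $\Omega$ and choose $s^{ij}$ with $J_j(s^{ij})=z^i$. Take weights $\theta_j>0$ with sum $1$, proportional to $2^{-j}/(1+\max_{i\le j}\|s^{ij}\|^2)$. If $\Omega$ is empty, take $\theta_j=2^{-j}$. Define

$$J=\sum_j\theta_jJ_j,\qquad T=I-J .$$

The series converges because the $J_j$ are nonexpansive and agree at a point. Since $\Delta J_j+\Delta T_j=s-s'$,

$$\langle\Delta T,\Delta J\rangle=\sum_j\theta_j\Bigl(\langle\Delta T_j,\Delta J_j\rangle+\|\Delta T_j-\Delta T\|^2\Bigr)\ge0. \tag{2.8}$$

Thus $J$ is $1$-co-coercive, and $\{(J(s),T(s))\mid s\in R^n\}$ is the graph of a maximal monotone operator $A$ extending $f$.

For $s,s'\in U_j$, the $j$th term of (2.8) alone gives

$$\langle\Delta T,\Delta J\rangle\ge\frac{\theta_j\eta_j}{1+\eta_j}\|\Delta T\|^2 .$$

So $T$ is co-coercive on $U_j$ with a constant greater than $1$. By compactness and Lemma 2.1(b), the same is true on every closed ball. Consequently, for each bounded part of the graph of $A$ there is $\varepsilon>0$ such that

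$$\langle w-w',z-z'\rangle\ge\varepsilon\|w-w'\|^2 \tag{2.9}$$

for all $(z,w),(z',w')$ in that part.

In particular $A$ is single-valued on its domain. If a point $z\in\operatorname{dom}A$ lay on the boundary of the convex set $\overline{\operatorname{dom}A}$, maximality would allow us to add a nonzero outer normal to the value at $z$, giving a second value. Hence, by Lemma 2.2(b), $\operatorname{dom}A$ is open and convex, and $A$ is bounded on its compact subsets. By (2.9) and Lemma 2.1(c), $A$ is weakly co-coercive.

It remains to show that $\Omega\subseteq\operatorname{dom}A$. We follow the range argument of Brézis and Haraux [17]. Since $J_j$ is $1$-co-coercive,

$$\langle J_j(s)-z^i,s\rangle\ge\|J_j(s)-z^i\|^2+\langle J_j(s)-z^i,s^{ij}\rangle\ge-\tfrac14\|s^{ij}\|^2 .$$

By the choice of the weights there is $b_i<\infty$ with $\langle J(s)-z^i,s\rangle\ge-b_i$ for all $s$. For $\lambda>0$, Lemma 2.2(c) gives a solution of $J(s_\lambda)+\lambda s_\lambda=z^i$. Then $\lambda\|s_\lambda\|^2\le b_i$, so $\|J(s_\lambda)-z^i\|^2\le\lambda b_i$. Letting $\lambda\to0$, we get $z^i\in\overline{\operatorname{dom}A}$ for every $i$. Lemma 2.2(b) now gives $\Omega\subseteq\operatorname{dom}A$. □

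Condition (G) can be dropped for a large class, which includes all strictly monotone, weakly co-coercive mappings.

**Theorem 2.2.** *Let $f$ be weakly co-coercive on $C$ and not constant on any half-line in $C$. Let $\Omega\supseteq C$ be open. Then $f$ has a weakly co-coercive extension to $\Omega$ if and only if (M$_\Omega$) holds.*

**Proof.** It suffices to derive (G) from (M$_\Omega$). Let $K\subseteq C$ be compact, and write $m=\langle f(x)-f(y),x-y\rangle$ for $x\in C$, $y\in K$. By Lemma 2.6(a) there are $c_1>0$ and $\rho\ge1$ such that $m\ge c_1\|x\|$ whenever $\|x\|\ge\rho$.

By Lemmas 2.3 and 2.2(b), $f$ has a monotone extension that is bounded by some $b$ on $K+B(0,r)$, for some $r>0$. Comparing $x$ with the points of $B(y,r)$ gives

$$r\|f(x)\|\le m+2b\|x-y\|+br .$$

Hence $m\ge c_2\nu(x)$ for $\|x\|\ge\rho$, with $c_2>0$. Since $\|f(x)-f(y)\|/\nu(x)$ is bounded, this gives (G) for such $x$. For $\|x\|\le\rho$ use Lemma 2.1(c). □

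The following example shows that the assumption on half-lines is needed, and that the decay allowed by (G) does occur.

**Example 1.** Let $C=\{(t,s,0)\in R^3\mid t\ge1,\ 0\le s\le1\}$, let $0\le\alpha\le1$, and put

$$f(t,s,0)=\left(-\frac{s^4}{t^2},\ \frac{4s^3}{t},\ t^\alpha s^2\right).$$

(1) Along a segment in $C$ with velocity $\dot x=(\dot t,\dot s,0)$, put $\xi=s\dot s$ and $\zeta=s^2\dot t/t$. Then

$$\dot f=\left(\frac{s^2}{t^2}(2\zeta-4\xi),\ \frac st(12\xi-4\zeta),\ t^\alpha(2\xi+\alpha\zeta)\right),$$

$$\langle\dot f,\dot x\rangle=\frac{12\xi^2-8\xi\zeta+2\zeta^2}{t}\ge\frac{\xi^2+\zeta^2}{2t}.$$

So $\|\dot f\|^2\le370\,t^{1+2\alpha}\langle\dot f,\dot x\rangle$. Integration and the Cauchy–Schwarz inequality give (1.2) with $g(x,y)=\max\{x_1,y_1\}^{-1-2\alpha}/370$.

(2) Condition (M$_{R^n}$) holds with $w=(-|z_3|,0,0)$.

(3) If $\alpha=0$, then (G) holds by (1). For $y=(1,0,0)$ and $x=(t,1,0)$ we have

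$$\langle f(x)-f(y),x-y\rangle\le4/t,\qquad\|f(x)-f(y)\|^2\ge t^{2\alpha},\qquad\nu(x)=O(t).$$

Thus (G) fails if $\alpha>0$.

For $\alpha=0$ the mapping has a weakly co-coercive extension to $R^3$. It is bounded, so (3) shows that $\|x\|$ in $\nu(x)$ cannot be replaced by anything of smaller order. For $0<\alpha\le1$ it has a monotone extension to $R^3$, but no locally Lipschitz monotone extension to any neighbourhood of $C$.

**Remark.** Extensions that are not gradients are needed even for cyclically monotone data. Let $C=\{(t,0)\mid t\ge0\}$ and $f(t,0)=(-e^{-t},t)$. This mapping is cyclically monotone, injective and weakly co-coercive. Condition (M$_{R^2}$) holds with $w=(-|z_2|,0)$, so Theorem 2.2 extends $f$ to $R^2$. A convex function $\phi$ on $C_\delta$ with gradient $f$ on $C$ would satisfy $\phi(0,h)\ge\phi(0,0)-1+th$ for all $t\ge0$. This is impossible for $0<h<\delta$.

## 3. Extension theorems in terms of the feasible set

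We now ask for which $C$ no condition on $f$ beyond weak co-coercivity is needed. Let $\sigma(u)=\sup_{x\in C}\langle u,x\rangle$. A recession direction of $C$ is a nonzero $d$ with $C+td\subseteq C$ for all $t\ge0$. Boundaries are taken in $R^n$. Consider the following condition.

**(K)** No nonzero vector $u$ with $\sigma(u)<\infty$ is orthogonal to a recession direction of $C$.

This describes the continuous convex sets of Gale and Klee [12], that is, those without boundary rays or asymptotes; see also [18]. We use only the formulation (K).

**Lemma 3.1.** *Let $u,d$ be orthogonal unit vectors, where $\sigma(u)<\infty$ and $d$ is a recession direction of $C$. There is a strongly monotone, weakly co-coercive $f$ on $C$ that has no monotone extension to any point $z$ with $\langle u,z\rangle>\sigma(u)$.*

**Proof.** Put $t(x)=\langle d,x\rangle$ and $h(x)=\sigma(u)-\langle u,x\rangle$, so that $\inf_Ch=0$. On $C$ define

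$$v_k(x)=\frac{\max\{t(x)-k,0\}}{h(x)+1/k},\qquad f(x)=x+\sum_{k=1}^\infty\left(v_k(x)d+\frac12v_k(x)^2u\right).$$

The $k$th term is the mapping $\Pi$ of Lemma 2.5 for $Q=\{t\le k\}$ and $\ell=h+1/k$. Only finitely many terms are nonzero on a bounded set. Hence $f$ is weakly co-coercive and strongly monotone.

Let $h(z)=-\delta<0$. Choose $x^0\in C$ with $h(x^0)<\delta/20$, and let $x$ tend to infinity along the half-line from $x^0$ in direction $d$. Then $h(x)=h(x^0)$ and $t=t(x)\to\infty$. Fewer than $t$ terms of the sum are nonzero, and each satisfies

$$\left\langle v_kd+\frac12v_k^2u,\,x-z\right\rangle\le v_k\,(t-t(z))-\frac\delta2v_k^2\le\frac{(t-t(z))^2}{\delta}-\frac\delta4v_k^2 .$$

For large $t$ there are at least $t/5$ integers $k\in[t/4,t/2]$, and each of them has $v_k\ge10t/\delta$. Therefore, for every $w\in R^n$,

$$m_x(z,w)\le-\frac{4t^3}{\delta}+O(t^2)\to-\infty .$$

So no value $w$ can be assigned to $z$. □

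**Theorem 3.1.** *Every weakly co-coercive mapping on $C$ has a weakly co-coercive extension to some open set containing $C$ if and only if the boundary of $C$ contains no half-line.*

**Proof.** Suppose the boundary contains a half-line from $y$ with unit direction $d$. A supporting hyperplane at $y+d$ contains the whole half-line, so its outer unit normal $u$ is orthogonal to $d$. Every open set containing $C$ contains points with $\langle u,z\rangle>\sigma(u)$, and Lemma 3.1 gives a mapping with no extension.

Conversely, suppose there is no such half-line. Let $f$ be weakly co-coercive on $C$ and let $K\subseteq C$ be compact. There are $r>0$ and $\rho>1$ such that

$$B\left(y+\frac{x-y}{\|x-y\|},\,r\right)\subseteq C\quad\text{whenever }y\in K,\ x\in C,\ \|x-y\|\ge\rho .$$

Otherwise, passing to a limit gives $y\in K$ and a recession direction $d$ with $y+d$ on the boundary. A supporting hyperplane at $y+d$ would then contain a half-line in $C$.

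For these pairs apply Lemma 2.4 with $F=f$ and $\tau=1/\|x-y\|$, using the constants of $f$ on $C\cap(K+B(0,\rho+r))$. Again $W$ is at most a constant times $\nu(x)$. Co-coercivity on the same compact set covers the pairs with $\|x-y\|<\rho$. So (G) holds and Theorem 2.1 applies. □

**Theorem 3.2.** *The following are equivalent:*

(i) *every weakly co-coercive mapping on $C$ has a weakly co-coercive extension to $R^n$;*

(ii) *every weakly co-coercive mapping on $C$ has a monotone extension to $C_\delta$ for some $\delta>0$;*

(iii) *$C$ satisfies (K).*

**Proof.** Clearly (i) implies (ii). If (K) fails, Lemma 3.1 contradicts (ii), because every $C_\delta$ contains points with $\langle u,z\rangle>\sigma(u)$.

Assume (K). Put $D_0=C$ and, for $j\ge1$,

$$D_j=\{z\mid\langle u,z\rangle\le\max\{\sigma(u),j\}\text{ for all unit vectors }u\}.$$

These closed convex sets increase with $j$, and $D_j\supseteq C\cup B(0,j)$ for $j\ge1$.

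We claim that $D_j\setminus C$ is bounded. Otherwise take $z^k\in D_j\setminus C$ with $\|z^k\|\to\infty$. Separation gives unit vectors $u^k$ with $\sigma(u^k)<\langle u^k,z^k\rangle\le j$. We may assume that $u^k\to u$ and $z^k/\|z^k\|\to d$. Then $\sigma(u)\le j$. Since $\sigma$ is bounded below on the unit sphere, $\langle u,d\rangle=0$. The definition of $D_j$ gives $\langle u',d\rangle\le0$ whenever $\sigma(u')<\infty$, so $d$ is a recession direction of $C$. This contradicts (K).

Suppose that $f$ has been extended to a weakly co-coercive $F_j$ on $D_j$. Choose $\rho$ with $D_{j+1}\setminus C\subseteq B(0,\rho)$. Extend the restriction of $F_j$ to $D_j\cap B(0,\rho+1)$ to a co-coercive mapping $H$ on $R^n$. Put $F_{j+1}=F_j$ on $D_j$ and $F_{j+1}=H$ on $D_{j+1}\setminus D_j$.

Then $F_{j+1}=H$ where $\|x\|<\rho+1$, and $F_{j+1}=F_j$ where $\|x\|>\rho$. By Lemma 2.1(b),(c), $F_{j+1}$ is weakly co-coercive. Every compact set lies in some $D_j$, so the $F_j$ together define the extension required in (i). □

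**Remark.** Compact convex sets and solid elliptic paraboloids satisfy (K). For $\{x\in R^2\mid x_1>0,\ x_1x_2\ge1\}$, an extension to some neighbourhood always exists, but an extension to some $C_\delta$ need not. For the orthant $R^n_+$ with $n\ge2$, even the first can fail.

## 4. An application

We return to the two projection algorithms. Besides weak co-coercivity, [4] uses Fukushima's coercivity condition: for some $z\in C$ and $\beta>0$,

$$\langle f(x),x-z\rangle\ge\beta\|f(x)\|\quad\text{whenever }\|x\|\text{ is large}. \tag{4.1}$$

It is imposed for $x\in C$ for the basic algorithm, and for all $x\in R^n$ for the relaxed one. The stronger form can also be obtained by extension.

**Theorem 4.1.** *Let $f$ be weakly co-coercive on $C$, and let the solution set of (1.1) be nonempty and bounded. Assume that $C$ satisfies (K) or, more generally, that (G) and (M$_{R^n}$) hold. Then $f$ has an extension that is weakly co-coercive on $R^n$ and satisfies (4.1) on $R^n$.*

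**Proof.** By Theorem 3.2 or Theorem 2.1, $f$ has a weakly co-coercive extension $F_0$ to $R^n$. Then $F=F_0+I-P_C$ is another one. Fix a solution $x^*$. For unit vectors $d$ put $\varphi_t(d)=\langle F(x^*+td),d\rangle$. This is continuous in $d$ and nondecreasing in $t$. We show that for each $d$ it is positive for some $t$.

If $d$ is not a recession direction, then $\operatorname{dist}[x^*+td,C]\ge\varepsilon t$ for some $\varepsilon>0$ and all large $t$. Since $\langle x-P_C(x),x-x^*\rangle\ge\operatorname{dist}[x,C]^2$, we get

$$\varphi_t(d)\ge\langle f(x^*),d\rangle+\varepsilon^2t\to\infty .$$

If $d$ is a recession direction, then $\varphi_t(d)\ge\varphi_0(d)\ge0$. If all these numbers vanished, we would have $\langle f(x^*),d\rangle=0$ and, by (1.2), $f(x^*+td)=f(x^*)$. Every $x^*+td$ with $t\ge0$ would then solve (1.1), contrary to boundedness.

By compactness of the unit sphere there are $c>0$ and $t_0\ge1$ such that

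$$\langle F(x),x-x^*\rangle\ge c\|x-x^*\|\quad\text{for }\|x-x^*\|\ge t_0 .$$

Let $b$ bound $\|F\|$ on $B(x^*,1)$. Comparing such an $x$ with the points of this ball gives

$$\|F(x)\|\le\langle F(x),x-x^*\rangle+2b\|x-x^*\|\le\left(1+\frac{2b}{c}\right)\langle F(x),x-x^*\rangle .$$

This is (4.1) with $z=x^*$. □

**Theorem 4.2.** *Let $C$ have nonempty interior and fail (K). Then there is a strongly monotone, weakly co-coercive $f$ on $C$ that satisfies (4.1) on $C$ and has no monotone extension to any $C_\delta$.*

**Proof.** Take $f$ from Lemma 3.1. Only (4.1) remains to be checked. Let $B(z,\beta)\subseteq C$. For all $x\in C$ of sufficiently large norm and all $z'$ in this ball, strong monotonicity gives

$$\langle f(x),x-z'\rangle\ge\|x-z'\|^2-\|f(z')\|\,\|x-z'\|\ge0 .$$

Minimizing the left side over $z'$ yields (4.1). □

The mapping in Theorem 4.2 is continuous and injective, so it satisfies all the assumptions (A$_1$)–(D$_1$) made in [4] for the basic algorithm. No choice of its values outside $C$ satisfies assumption (B$_2$) for the relaxed algorithm. Thus, for $C$ with nonempty interior, the assumptions (A$_2$)–(C$_2$) of [4] can be met by extension for every weakly co-coercive VI with nonempty bounded solution set exactly when $C$ satisfies (K).

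These are existence results, and they give no efficient way to evaluate the extension. We have not treated nonconvex domains or infinite-dimensional spaces.
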